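# Embedded-Chain Analysis of Age of Information in Discrete-Time Multi-Queue Systems with Freezing and Finite-Mean Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time generate-at-will status update system with $n\ge2$ parallel non-preemptive servers, in which sampling is frozen for $k\ge1$ slots after each sample. For two servers with discrete phase-type (DPH) service times of orders $N_1,N_2$, Feng, Akar, Chen, and Motani obtained the distribution of the age of information (AoI) in a matrix-geometric form of order $k(6N_1N_2+3(N_1+N_2)+1)+N_1N_2$. We strengthen this result in three ways. For any $n$ and any finite-mean service times, we express the distributions of AoI and peak AoI as averages of products of service time tails, taken under the stationary law of an embedded Markov chain. For two servers, we determine the required law from $2k$ linear equations without any phase-type assumption; periodic service times need one further limit. For any number of DPH servers, we give explicit generating functions and a matrix-geometric form of order $nk+(n+1)N$, where $N\le N_1\cdots N_n$. This order is minimal whenever the service times are finite mixtures of nondegenerate geometric distributions. For two servers it is at most $2k+3N_1N_2$.

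## I. Introduction

Remote monitoring and control depend on how recent the information at the receiver is. Age of information (AoI) measures this as the time since the freshest received packet was generated [2], and peak AoI (PAoI) records the value reached just before an update [3]. Parallel servers can lower both metrics. However, two packets generated close together carry almost the same information, so it may pay to leave a server idle. Even for a single server, the zero-wait (ZW) policy need not be optimal [4].

The average AoI of ZW dual-queue systems was derived in [5], and in discrete time in [6]. The absorbing Markov chain (AMC) method of [7] yields entire distributions. The authors of [8] used it for two exponential servers and proposed freezing the source after each transmission. The method has since been applied to age-dependent selection among DPH servers [9] and to the Erlang loss system with Poisson arrivals and identical exponential servers [10]. Neither of the latter two models has a freezing clock.

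The closest work is [1]. Its Theorem 1 gives the AoI probability mass function (PMF) of the discrete-time dual-queue (DTDQ) system with deterministic freezing, strict server priority, and DPH service times. The PMF is proportional to $\boldsymbol\sigma\mathbf A^h\mathbf v$, where $\mathbf A$ has order

$$M=k\big(6N_1N_2+3(N_1+N_2)+1\big)+N_1N_2. \tag{1}$$

That construction is specific to two servers and excludes, for example, shifted Poisson and heavy-tailed service times. Its authors also report that they could not reach large mean service times, and they leave random priorities to future work.

Our starting point is that each server accepts at most one new packet before some new packet is delivered. Writing the age as a minimum over later delivery times is familiar from infinite-server queues [11], [12], and passing from packet averages to time averages is standard Palm calculus [13]. The difficulty here is that the generation instants depend on the service times. For two servers, this dependence leads to a variant of the oscillating random walk of Kemperman [14] (see also [15]) in which the walk is expelled from an interval. We solve it by a Wiener–Hopf splitting. The contributions are as follows.

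1. For any number of heterogeneous finite-mean servers, with strict or random priority, we express the AoI and PAoI distributions through the stationary law of a chain that records neither the freezing clock nor the order of time stamps (Theorem 1).
2. For two finite-mean servers, we determine the required law from $2k$ linear equations. This is direct under an aperiodicity condition and involves a limit otherwise (Theorem 2).
3. For any number of DPH servers, we give generating functions built from matrices whose size does not depend on $k$. We replace the multiplicative order (1) by an additive one and prove that the new order cannot be lowered in general (Theorem 3).
4. We obtain a closed-form average AoI for two identical geometric servers, and the limiting freezing gain for long service times with a fixed bounded jitter that takes two consecutive values.

Section II describes the model, and Section III constructs the embedded chains. Section IV derives the distributions. Section V gives examples, and Section VI concludes.

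## II. System Model and Preliminaries

There are $n\ge2$ non-preemptive servers $S_1,\dots,S_n$, all idle at time $0$. Service times are independent. Those of $S_m$ are distributed as $T_m\in\{1,2,\dots\}$, and **we assume $\mathbb E[T_m]<\infty$ throughout**. Write $\bar F_m(x)=\Pr(T_m>x)$, which equals $1$ for $x\le0$.

Packet $i=0,1,\dots$ is generated at $t_i$, with $t_0=0$, and has service time $V_i$. It is received at $t_i+V_i$, and its server is idle from that instant. The instant $t_{i+1}$ is the first time $t\ge t_i+k$ at which some server is idle.

In each slot, a priority order of the servers is drawn independently from a fixed distribution. A new packet goes to the idle server of highest priority. The model of [1] is the case of two DPH servers with a deterministic order.

The AoI is

$$\Delta(t)=t-\max\{t_i:\ t_i+V_i\le t\},$$

with $\Delta(t)=\infty$ before the first reception. A packet is *up to date* if it is received strictly before all later packets. A cycle runs from one such reception to the slot preceding the next, and its last AoI value is its PAoI.

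We define $u_\Delta(h)$ as the long-run fraction of slots with AoI $h$, and $u_\Phi(h)$ as the long-run fraction of cycles with PAoI $h$. These are the steady-state PMFs of [1] in the ergodic aperiodic case, and they remain meaningful in periodic systems. We write $\Delta$ for a variable with PMF $u_\Delta$.

A DPH service time of order $N_m$ has $\bar F_m(h)=\boldsymbol\alpha_m\mathbf B_m^h\mathbf 1$ for $h\ge0$. Here $\boldsymbol\alpha_m$ is a probability vector and $\mathbf B_m$ is substochastic with spectral radius below one. We put $\mathbf b_m=(\mathbf I-\mathbf B_m)\mathbf 1$.

Besides standard facts on countable Markov chains, we use Wiener's theorem in the form applied to renewal theory in [16]: *if a power series with absolutely summable coefficients has no zero in $|z|\le1$, then its reciprocal also has absolutely summable coefficients.*

## III. Embedded Chain Construction with Freezing and General Service Times

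### A. Any Number of Servers

Let $X_i=(m_i,r_{i,1},\dots,r_{i,n})$, where $m_i$ is the server of packet $i$ and $r_{i,m}$ is the residual service time of $S_m$ just after that packet is placed. Idle servers have residual zero. Then $\{X_i\}$ is a countable Markov chain, and

$$V_i=r_{i,m_i},\qquad G_i:=t_{i+1}-t_i=\max\{k,\min_m r_{i,m}\}.$$

**Lemma 1.** *Almost surely, $\{X_i\}$ enters a positive recurrent class. Under the stationary law $\pi$ of that class, $\mathbb E[G]<\infty$.*

*Proof.* A packet with service time $V$ has residual greater than $x$ at no more than $(V-x)^+$ generation instants. Hence

$$\frac1I\sum_{i<I}\Pr\big(\max_m r_{i,m}>x\big)\le\max_m\mathbb E[(T_m-x)^+].$$

Only finitely many states have all residuals at most $x$, and the probability of occupying a given transient or null recurrent state tends to zero. The right-hand side therefore bounds the probability of never entering a positive recurrent class. It tends to zero as $x\to\infty$. Finally, $G\le k+V$ and $\mathbb E[V]\le\max_m\mathbb E[T_m]$. ∎

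Variables without a packet index refer to the stationary chain with law $\pi$. If there are several recurrent classes, all statements refer to the class entered.

The time from $t_i$ until a later packet is first received is

$$Z_i=\min_{j>i}(t_j+V_j)-t_i.$$

To describe it, sort the residuals of $X_i$ as $r_{(1)}\le\dots\le r_{(n)}$ and set

$$\tau_0=0,\qquad \tau_j=\max\{\tau_{j-1}+k,\ r_{(j)}\},\quad j=1,\dots,n.$$

For $j=1,\dots,n$ in turn, assign $\tau_j$ to the unassigned server with residual at most $\tau_j$ that has the highest priority in slot $t_i+\tau_j$. Let $W_m$ be the time assigned to $S_m$.

**Lemma 2.** *Conditionally on $X_i$ and $W_1,\dots,W_n$, the probability that $Z_i>h$ is*

$$\Pi(h):=\prod_{m=1}^n\bar F_m(h-W_m). \tag{2}$$

*Proof.* Consider a fictitious system in which packets generated after $t_i$ never leave. Its $j$th new packet must wait for the freeze to end and for $j$ of the original residuals to expire. It therefore starts at $t_i+\tau_j$, and $S_m$ starts its only new packet at $t_i+W_m$.

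Let $T_m'$ be the next unused service time of $S_m$, and let $Z'=\min_m(W_m+T_m')$. By induction over slots, the real and fictitious systems make the same decisions before $t_i+Z'$, because no new packet has left the real system before then. The minimizing server has $W_m<Z'$, and packets generated from $t_i+Z'$ onward are received strictly later. Thus $Z_i=Z'$. The $T_m'$ are independent of one another, of $X_i$, and of the priority orders, which gives (2). ∎

### B. Two Servers

Let $n=2$ and let $\theta\in[0,1]$ be the probability that $S_1$ has priority. Put $\tilde T_m=\max\{T_m,k\}$ and $\tilde V_i=\max\{V_i,k\}$, and define

$$D_i=\begin{cases}\max\{k,r_{i,2}\},&m_i=1,\\-\max\{k,r_{i,1}\},&m_i=2.\end{cases}$$

The server of packet $i$ can restart after $\tilde V_i$ slots, and the other server after $|D_i|$ slots. The earlier one takes the next packet, with ties resolved by priority. Hence $\{D_i\}$ is a Markov chain on $\mathcal D=\{d\in\mathbb Z:|d|\ge k\}$, with $D_0=\pm k$. Each transition has two stages.

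- *Step.* From $d>0$, the chain lands at $d-\tilde T_1$. From $d<0$, it lands at $d+\tilde T_2$.
- *Push.* A landing point in $\mathcal D$ is kept. One in $(0,k)$ moves to $k$, and one in $(-k,0)$ moves to $-k$. The point $0$ moves to $k$ with probability $\theta$, and otherwise to $-k$.

If $D'$ denotes the state following $D$, then

$$G=\min\{|D|,\tilde V\},\qquad W_1=G+(-D')^+,\qquad W_2=G+(D')^+. \tag{3}$$

Given $D$, the variable $V$ is distributed as $T_1$ if $D>0$ and as $T_2$ otherwise. So the law $\nu$ of $D$ under $\pi$, which is stationary for $\{D_i\}$, determines the joint law of $(V,G,W_1,W_2)$.

**Lemma 3.** *Let $g$ be the greatest common divisor of the union of the supports of $\tilde T_1$ and $\tilde T_2$. If $g\le2k$, then $\{D_i\}$ has exactly one stationary law on $\mathcal D$. If $g>2k$, it has exactly one on the states reachable from $D_0$.*

*Proof.* Existence follows from Lemma 1. For uniqueness, it suffices to find a state reachable from all the states concerned.

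A *word* is a finite nonempty multiset of down steps $-a$ and up steps $+b$, with $a$ in the support of $\tilde T_1$ and $b$ in that of $\tilde T_2$. The sums of words form an additive semigroup containing integers of both signs, so they form the group $g\mathbb Z$.

Suppose a word has sum $y$ with $|d+y|\le k$, and use its steps one at a time from $d$. While the position exceeds $k$, an unused down step remains. While it is below $-k$, an unused up step remains. The chain can therefore land in $[-k,k]$, so $d$ leads to $k$ or $-k$.

If $g>2k$, the chain stays in $D_0+g\mathbb Z$, which meets $[-k,k]$ only at $D_0$. Every reachable state thus leads to $D_0$.

If $g\le2k$, every state leads to $k$ or $-k$. It remains to show that one of these two leads to the other.

Suppose first that $k$ is in the support of $\tilde T_1$; the case of $\tilde T_2$ is symmetric. If $\theta<1$, then $k$ leads to $-k$ through $0$. If $\theta=1$, then $-k$ is followed by a positive state, from which down steps of size $k$ lead to $k$.

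Now suppose all steps are larger than $k$ in absolute value. Choose a shortest word whose sum satisfies $0<|y|\le2k$. By symmetry, assume $y>0$. Every nonempty proper subword has sum greater than $2k$ in absolute value, since a subword of sum zero could be deleted.

Given any first step, order the remaining steps by taking a down step when the partial sum is positive and an up step when it is negative. The required step is always available, as otherwise $|y|>2k$. Denote the partial sums by $y_1,y_2,\dots$.

- If $y>k$, begin with an up step and start the chain at $-k$. Each intermediate position $-k+y_j$ lies outside $[-k,k]$ and has the sign of $y_j$. The last landing point is $y-k\in(0,k]$, so $-k$ leads to $k$.
- If $y\le k$, the word contains a down step. Begin with it, start at $k$, and repeat the word. Until the chain lands in $[-k,k]$, its landing points in round $\rho=0,1,\dots$ are $k+\rho y+y_j$. Those with $y_j>0$ exceed $k$. Those with $y_j<0$ start below $-k$ and rise by $y$ per round. The first landing in $[-k,k]$ therefore lies in $[-k,-k+y)\subseteq[-k,0)$, so $k$ leads to $-k$. ∎

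## IV. Exact Distributions of AoI and PAoI

### A. Any Number of Servers with General Service Times

**Theorem 1.** *For all $n\ge2$, $k\ge1$, and finite-mean service times, the frequencies $u_\Delta$ and $u_\Phi$ exist almost surely and are PMFs. With expectations taken under $\pi$ and over the priority orders,*

$$u_\Delta(h)=\frac{\mathbb E\big[1_{\{V\le h\}}\Pi(h)\big]}{\mathbb E[G]},\qquad u_\Phi(h)=\frac{\mathbb E\big[1_{\{V\le h\}}(\Pi(h)-\Pi(h+1))\big]}{\mathbb E[\Pi(V)]}, \tag{4}$$

$$\Pr(\Delta>h)=\frac{1}{\mathbb E[G]}\,\mathbb E\Big[\sum_{j=1}^{G}\Pi(h+j)\Big]. \tag{5}$$

*Proof.* We have $\Delta(t)=h$ exactly when $t=t_i+h$ for a packet with $V_i\le h<Z_i$. By Lemma 1 and the ergodic theorem, $t_I/I\to\mathbb E[G]$, and the fraction of such packets tends to $\Pr(V\le h<Z)$.

Similarly, for $1\le j\le G_i$, we have $\Delta(t_i+j+h)>h$ exactly when $Z_i>h+j$. The long-run fraction of slots with AoI above $h$ is therefore

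$$\mathbb E\Big[\sum_{j=1}^G1_{\{Z>h+j\}}\Big]\Big/\,\mathbb E[G]. \tag{6}$$

This tends to zero as $h\to\infty$ by dominated convergence. Hence $u_\Delta$ sums to one, and in particular $\Pr(V<Z)>0$.

Packet $i$ is up to date exactly when $V_i<Z_i$, and the cycle it opens has PAoI $Z_i-1$. Consequently,

$$u_\Delta(h)=\frac{\Pr(V\le h<Z)}{\mathbb E[G]},\qquad u_\Phi(h)=\frac{\Pr(V\le h,\ Z=h+1)}{\Pr(V<Z)}. \tag{7}$$

Since $V$ and $G$ are functions of $X$, Lemma 2 turns (7) and (6) into (4) and (5). ∎

Summing (6) over $h\ge0$ gives the average AoI, finite or not:

$$\mathbb E[\Delta]=\frac{\mathbb E\big[G(Z-G)+G(G-1)/2\big]}{\mathbb E[G]}. \tag{8}$$

### B. Two Servers with General Service Times

By (3), Theorem 1 becomes explicit for $n=2$ once $\nu$ is known. Define

$$\nu_+(z)=\sum_{d\ge k}\nu(d)z^d,\qquad \nu_-(z)=\sum_{d\le-k}\nu(d)z^d,$$

$$\phi_m(z)=\mathbb E\big[z^{\tilde T_m}\big],\qquad \Psi_m(z)=\frac{1-\phi_m(z)}{1-z}=\sum_{j\ge0}\Pr(\tilde T_m>j)z^j.$$

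Laurent series are taken on $|z|=1$. The unknowns below are the $2k$ real coefficients of $e(z)=\sum_{j=-k}^{k-1}e_jz^j$. The priority enters only through the equation

$$\theta e_{-1}+(1-\theta)e_0=0. \tag{9}$$

**Theorem 2.** *Consider two servers with finite-mean service times.*

*(a) Suppose that the support of each $\tilde T_m$ has greatest common divisor one. Let*

$$\sum_{j\in\mathbb Z}w_jz^j=\frac1{\Psi_1(1/z)\Psi_2(z)},\qquad f_j=\sum_{l=-k}^{k-1}w_{j-l}e_l.$$

*Then the $2k$ linear equations consisting of (9) and*

$$f_j=0\quad(-k<j<k-1),\qquad \Psi_2(1)\sum_{j\ge k-1}f_j-\Psi_1(1)\sum_{j\le-k}f_j=1 \tag{10}$$

*have a unique solution, and*

$$\nu_+(z)=z\Psi_2(z)\sum_{j\ge k-1}f_jz^j,\qquad \nu_-(z)=-\Psi_1(1/z)\sum_{j\le-k}f_jz^j. \tag{11}$$

*(b) Without the condition on the supports, fix $D_0$ and $0<s<1$, and instead let*

$$\sum_jf_jz^j=\frac{(1-s)z^{D_0}+(z-1)e(z)}{(1-s\phi_1(1/z))(1-s\phi_2(z))}.$$

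*Then (9) and the equations $f_j=0$ for $|j|<k$ have a unique solution. Coefficientwise as $s\uparrow1$,*

$$(1-s\phi_2(z))\sum_{j\ge k}f_jz^j\to\nu_+(z),\qquad (1-s\phi_1(1/z))\sum_{j\le-k}f_jz^j\to\nu_-(z). \tag{12}$$

*In both cases, (3)–(5) with $D\sim\nu$ give the distributions of AoI and PAoI.*

*Proof.* We identify absolutely summable signed measures on $\mathbb Z$ with their Laurent series.

*The balance equation.* The push is a linear projection $\mathcal P$ onto the measures supported on $\mathcal D$. Its kernel has as a basis the $2k-1$ polynomials

$$z^k-z^x\ \ (0<x<k),\qquad z^{-k}-z^x\ \ (-k<x<0),\qquad \theta z^k+(1-\theta)z^{-k}-1.$$

Each has the form $(z-1)e(z)$. The first two kinds have $e_{-1}=e_0=0$, and the last has $e_{-1}=-(1-\theta)$ and $e_0=\theta$. All satisfy (9). Comparing dimensions shows that the kernel is exactly the set of $(z-1)e(z)$ with $e$ satisfying (9).

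For a measure $\eta=\eta_++\eta_-$ on $\mathcal D$, the landing measure is $\ell=\eta_+\phi_1(1/z)+\eta_-\phi_2(z)$. Hence, for $0<s\le1$, the equation

$$\eta=(1-s)z^{D_0}+s\,\mathcal P\ell \tag{13}$$

holds if and only if some $e$ satisfying (9) has

$$\eta_+(z)\big(1-s\phi_1(1/z)\big)+\eta_-(z)\big(1-s\phi_2(z)\big)=(1-s)z^{D_0}+(z-1)e(z). \tag{14}$$

In that case, $\eta$ determines $e$.

*Part (a).* For $s=1$, equation (13) says that $\eta$ is invariant. Cancelling $z-1$ in (14), which is allowed by continuity on the circle, gives

$$z^{-1}\eta_+(z)\Psi_1(1/z)-\eta_-(z)\Psi_2(z)=e(z).$$

By the condition on the supports, $\phi_m(z)=1$ with $|z|\le1$ forces $z=1$, and $\Psi_m(1)=\mathbb E[\tilde T_m]\in(0,\infty)$. Wiener's theorem therefore applies to $\Psi_m$, and the last equation is equivalent to

$$\frac{z^{-1}\eta_+(z)}{\Psi_2(z)}-\frac{\eta_-(z)}{\Psi_1(1/z)}=\sum_jf_jz^j. \tag{15}$$

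The first term contains only powers at least $k-1$, and the second only powers at most $-k$. Taking $\eta=\nu$ and comparing coefficients gives (11) and the vanishing conditions in (10). The last equation of (10) states that $\nu$ has mass one. Thus a solution exists.

Conversely, let $e$ solve (9) and (10). The right-hand sides of (11) define an absolutely summable signed measure $\eta$ on $\mathcal D$. It has mass one and satisfies (15), so it is invariant. One transition maps $|\eta|$ to a measure that dominates $|\eta|$ and has the same mass, so $|\eta|$ is invariant too. By Lemma 3, both $|\eta|+\eta$ and $|\eta|-\eta$ are multiples of $\nu$. Hence $\eta=\nu$, and $e$ is unique.

*Part (b).* For $s<1$, equation (13) is a contraction on absolutely summable measures. Its unique solution is

$$\eta(d)=(1-s)\sum_{i\ge0}s^i\Pr(D_i=d\mid D_0).$$

Each $1/(1-s\phi_m)$ has an absolutely summable power series. Divide (14) by $(1-s\phi_1(1/z))(1-s\phi_2(z))$. The left-hand side becomes the sum of a series in powers at least $k$ and a series in powers at most $-k$. So solutions of the stated linear system correspond bijectively to solutions of (13), with $\eta_\pm$ given by the left-hand sides of (12).

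By Lemmas 1 and 3, the laws of $D_i$ given $D_0$ converge to $\nu$ in the Cesàro sense. They therefore converge in the Abel sense, which is (12). ∎

For example, take $k=1$ and strict $S_1$ priority in part (a). Then $e(z)$ is constant, so $f_j$ is proportional to $w_j$ and (11) needs only normalization.

### C. Any Number of Servers with DPH-Type Service Times

We mark the packets whose reception is awaited. Each server is idle, serves an unmarked packet in some phase, or serves a marked packet in some phase. On these $\prod_m(2N_m+1)$ configurations, let

$$\mathbf A=\bigotimes_{m=1}^n\begin{bmatrix}1&\mathbf 0&\mathbf 0\\ \mathbf b_m&\mathbf B_m&\mathbf 0\\ \mathbf 0&\mathbf 0&\mathbf B_m\end{bmatrix}.$$

This matrix advances service by one slot and discards the paths on which a marked packet is received. We also use the following matrices.

- $\mathbf J$ is the diagonal indicator of the configurations in which all servers are busy.
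- $\mathbf L_m$ places a marked packet on $S_m$ with phase law $\boldsymbol\alpha_m$, weighted by the probability that $S_m$ is the idle server of highest priority. We put $\mathbf L=\sum_m\mathbf L_m$, whose all-busy rows are zero.
- $\mathbf U$ erases all marks.

Define

$$\mathbf H(z)=(z\mathbf A)^k(\mathbf I-z\mathbf J\mathbf A)^{-1},\qquad \mathbf R(z)=\sum_{l=0}^{k-1}(z\mathbf A)^l+\mathbf H(z)\mathbf J,$$

$$\mathbf M(z)=\sum_{j=0}^n\big(\mathbf H(z)\mathbf L\big)^j\,\mathbf R(z). \tag{16}$$

The unmarked configurations just after generation instants form a finite Markov chain with transition matrix $\mathbf H(1)\mathbf L\mathbf U$. Let $\boldsymbol\sigma$ be the stationary vector of the class it enters, and put $\boldsymbol\sigma_m=\boldsymbol\sigma\mathbf H(1)\mathbf L_m$.

The vector $\mathbf c=\mathbf 1-\mathbf A\mathbf 1$ gives the probability that a marked packet is received in the next slot. Let $\mathbf c_m$ give the probability that this happens on a server other than $S_m$.

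Finally, let $N$ be the degree of the minimal polynomial of $\mathbf K=\mathbf B_1\otimes\dots\otimes\mathbf B_n$. Thus $N\le N_1\cdots N_n$.

**Theorem 3.** *Consider $n\ge2$ servers with DPH service times and any $k\ge1$.*

*(a) The generating functions of AoI and PAoI are*

$$\sum_hu_\Delta(h)z^h=\frac{\big(\boldsymbol\sigma-\sum_m\boldsymbol\sigma_m\big)\mathbf M(z)\mathbf 1}{\boldsymbol\sigma\mathbf R(1)\mathbf 1}, \tag{17}$$

$$\sum_hu_\Phi(h)z^h=\frac{\boldsymbol\sigma\mathbf M(z)\mathbf c-\sum_m\boldsymbol\sigma_m\mathbf M(z)\mathbf c_m}{\boldsymbol\sigma\mathbf M(1)\mathbf c-\sum_m\boldsymbol\sigma_m\mathbf M(1)\mathbf c_m}. \tag{18}$$

*(b) Each PMF can be written as $\mathbf a\mathbf C^h\mathbf v$ for $h\ge0$, with a real matrix $\mathbf C$ of order*

$$M^*=nk+(n+1)N.$$

*(c) Suppose every $\mathbf B_m$ is diagonal with diagonal entries in $(0,1)$ and every $\boldsymbol\alpha_m$ is positive. Then $u_\Delta$ has no such representation of order below $M^*$.*

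*Proof.* *Part (a).* Start just after a generation instant, and let $z$ count slots during which no marked packet is received. The matrix $\mathbf H\mathbf L$ describes a complete gap: $k$ frozen slots, a possible wait while all servers are busy, and a generation. The matrix $\mathbf R$ describes an unfinished gap. Each generation adds a mark, so there are at most $n$ complete gaps. The coefficient of $z^h$ in $\mathbf M$ is therefore the $h$-slot transition matrix restricted to paths with no marked reception. Also, $\mathbb E[G]=\boldsymbol\sigma\mathbf R(1)\mathbf 1$.

The ergodic argument for (7) applies equally to the stationary phase chain. Under $\boldsymbol\sigma$, the packet just generated is unmarked. Under $\boldsymbol\sigma_m$, it is marked and on $S_m$. Hence the coefficient of $z^h$ in the numerator of (17) is

$$\Pr(Z>h)-\Pr(V>h,\ Z>h),$$

and that in the numerator of (18) is

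$$\Pr(Z=h+1)-\Pr(V>h,\ Z=h+1).$$

Both formulas now follow from (7).

*Part (b).* Idle servers remain idle under $\mathbf A$, so $\mathbf A\mathbf J=\mathbf J\mathbf A\mathbf J$. This matrix consists of one copy of $\mathbf K$ for each marking of the busy servers, together with a zero block. With $\mathbf Q(z)=\sum_{l\ge0}(z\mathbf A)^l\mathbf J$, we obtain

$$\mathbf H=(z\mathbf A)^k(\mathbf I+z\mathbf Q\mathbf A),\qquad \mathbf R=\sum_{l=0}^{k-1}(z\mathbf A)^l(\mathbf I-\mathbf J)+\mathbf Q. \tag{19}$$

Let $\mu$ be the minimal polynomial of $\mathbf K$ and put $\delta(z)=z^N\mu(1/z)$, so that $\delta(0)=1$. Since $\mu(\mathbf K)=\mathbf 0$, the product $\delta\mathbf Q$ is a polynomial of degree at most $N-1$. Thus $\delta\mathbf H$ and $\delta\mathbf R$ are polynomials of degrees at most $k+N$ and $k+N-1$.

It follows that each term of (16) with $j<n$, multiplied by $\delta^{n+1}$, is a polynomial of degree at most $M^*-1$. In the term $j=n$, all servers are marked after $(\mathbf H\mathbf L)^n$. The rows of $\mathbf R$ and $\mathbf Q$ agree on those configurations, so the degree is at most $n(k+N)+N-1=M^*-1$.

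Each generating function is therefore $P(z)/\delta(z)^{n+1}$ with $\deg P<M^*$. Its coefficients satisfy a linear recurrence of order $M^*$, and the companion matrix of that recurrence serves as $\mathbf C$.

*Part (c).* From any configuration, all packets can finish in one slot. The servers can then be filled one by one, in arbitrary phases, without a further completion. So $\boldsymbol\sigma$ gives positive mass to a configuration with a single busy server, and to every unmarked all-busy configuration.

We first find the poles of (17). The matrix $\mathbf K$ is diagonal with $N$ distinct diagonal entries $\kappa$. Thus $\mathbf Q=\sum_\kappa\mathbf J_\kappa/(1-\kappa z)$, where $\mathbf J_\kappa$ indicates the all-busy configurations with entry $\kappa$. By (19),

$$\lim_{z\to1/\kappa}(1-\kappa z)^{n+1}\Big(\boldsymbol\sigma-\sum_m\boldsymbol\sigma_m\Big)\mathbf M(z)\mathbf 1=\kappa^{-n}\boldsymbol\sigma(\mathbf J_\kappa\mathbf A\mathbf L)^n\mathbf J_\kappa\mathbf 1.$$

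The $\boldsymbol\sigma_m$ contribute nothing, because they would require $n+1$ marks. The limit is positive, since each server in turn can finish and restart with a marked packet in the same phase. Every root of $\delta$ is thus a pole of order $n+1$, and $P/\delta^{n+1}$ is in lowest terms.

We next find the degree of $P$. Let $\mathbf K^-$ be the inverse of $\mathbf J\mathbf A\mathbf J$ on the all-busy configurations and zero elsewhere. Put $\boldsymbol\Gamma=\mathbf A^{k-1}(\mathbf I-\mathbf J)$. Using $\mathbf A\mathbf K^-=\mathbf J$ in (19), we have, as $z\to\infty$,

$$z\mathbf Q\to-\mathbf K^-,\qquad z^{-k}\mathbf H\to\boldsymbol\Gamma\mathbf A,\qquad z^{1-k}\mathbf R\to\boldsymbol\Gamma.$$

Only the terms $j=n-1$ and $j=n$ of (16) contribute at order $z^{nk-1}$, the latter with $\mathbf R$ replaced by $\mathbf Q$. Hence

$$z^{1-nk}\mathbf M(z)\mathbf 1\to(\boldsymbol\Gamma\mathbf A\mathbf L)^{n-1}\boldsymbol\Gamma\,\big(\mathbf 1-\mathbf A\mathbf L\mathbf K^-\mathbf 1\big). \tag{20}$$

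Each $\boldsymbol\sigma_m$ annihilates this limit, because $\boldsymbol\Gamma$ vanishes on fully marked rows.

The nonnegative vector $\boldsymbol\sigma(\boldsymbol\Gamma\mathbf A\mathbf L)^{n-1}\boldsymbol\Gamma$ is nonzero: start with one busy server, let it finish in the first slot, and keep all marked packets in service. This vector is supported on configurations with $n-1$ marked servers and one idle server $S_m$. On such a configuration, the last factor of (20) equals

$$1-\boldsymbol\alpha_m\mathbf B_m^{-1}\mathbf 1<0.$$

So (17) grows exactly like $z^{nk-1}$, and $\deg P=M^*-1$.

A representation of order $M'$ has generating function $\mathbf a(\mathbf I-z\mathbf C)^{-1}\mathbf v$. By Cramer's rule, its numerator in lowest terms has degree at most $M'-1$. Therefore $M'\ge M^*$. ∎

Moments are obtained from Taylor coefficients of (17) and (18) at $z=1$. The matrices $(z\mathbf A)^k$ and $\sum_{l<k}(z\mathbf A)^l$ can be formed by repeated doubling. Given $\boldsymbol\sigma$, a moment of fixed order thus takes $O(n+\log k)$ operations on matrices whose size does not depend on $k$, although that size is exponential in $n$.

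For servers with a common representation, every $\mathbf K^h=(\mathbf B_1^h)^{\otimes n}$ lies in the $n$th symmetric tensor power of a space of dimension at most $N_1$. Hence $N\le\binom{n+N_1-1}{n}$, and $M^*$ is polynomial in $n$ for fixed $N_1$. For geometric servers, identical or not, $M^*=nk+n+1$.

## V. Examples

### A. Order of the Representation

The table compares (1) with the bound of Theorem 3 for two servers.

| $(N_1,N_2,k)$ | Order in [1] | $2k+3N_1N_2$ |
|---|---|---|
| $(1,1,1)$ | 14 | 5 |
| $(2,2,3)$ | 115 | 18 |
| $(10,10,50)$ | 33150 | 400 |

Unlike the matrix of [1], the companion matrix $\mathbf C$ need not be substochastic.

### B. Two Identical Geometric Servers

Let both service times be geometric with parameter $p\in(0,1)$. Put $q=1-p$, $a=q^k$, and $c=1/(1-q^2)$.

The minimum of two independent such variables is geometric with mean $c$. Independently of the minimum, their absolute difference is nonzero with probability $2q/(1+q)$, and is then geometric with parameter $p$. It follows that $|D|-k$ is geometric with some probability $\beta$ and zero otherwise, where

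$$\beta=a\Big[a(1-\beta)+\beta(1-a)+\frac{2qa\beta}{1+q}\Big].$$

Therefore

$$\gamma:=\Pr(G>k)=a\beta=\frac{a^3}{1-a+2a^2/(1+q)}.$$

The same facts give

$$\mathbb E[G]=k+\gamma c,\qquad \mathbb E\binom G2=\binom k2+\gamma(kc+q^2c^2),\qquad \mathbb E\big[G1_{\{|D'|>k\}}\big]=k\beta+\frac{2\gamma cqa}{1+q}.$$

Lemma 2 gives $\mathbb E[Z-G\mid G,D']=1/p-cq^{|D'|+1}$. Given $G$ and $|D'|>k$, the mean of $q^{|D'|}$ is $aq/(1+q)$. Substituting into (8) yields

$$\mathbb E[\Delta]=\frac1p-cqa+\frac{\binom k2+\gamma c\Big[k\,\frac{1+2q}{1+q}+cq^2\Big(1+\frac{2a^2}{(1+q)^2}\Big)\Big]}{k+\gamma c}.$$

For $p=0.1$ and $k=8$ this is about $12.30$, consistent with the value below $13$ reported in [1, Sec. V-A].

### C. Freezing Gain for Long Service Times

The freezing gain is the relative reduction in average AoI from ZW to the best $k$. For triangular service times of variance $0.5$, gains up to $6.17\%$ were observed in [1] at the mean service times that could be computed. Formula (8) identifies the limit for large means.

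**Corollary 1.** *Let $T_m=\Lambda+\xi_m$, where each $\xi_m$ has a fixed law on $\{0,\dots,\bar\xi\}$ whose support contains two consecutive integers. As the integer $\Lambda\to\infty$, the freezing gain with $n$ servers tends to*

$$\frac{n-1}{2n(n+2)},$$

*which is $6.25\%$ for $n=2$.*

*Proof.* Under ZW, the servers form independent aperiodic renewal processes. Their stationary times $R_m$ to the next start are independent, with $\Pr(R_m=j)=\bar F_m(j)/\mathbb E[T_m]$ for $j\ge0$. The AoI at time $t+h$ exceeds $h$ exactly when no packet generated from $t$ onward has been received. So $\Delta$ has the law of $\min_m(R_m+T_m)$, with all these variables independent. The bounded variables $R_m/\Lambda$ converge in law to uniforms on $[0,1]$. Hence $\mathbb E[\Delta]/\Lambda\to1+1/(n+1)$.

Under freezing, two of any $n+1$ consecutive packets share a server, so $\mathbb E[G]\ge\Lambda/n$. Also, $\Lambda\le Z-G\le\Lambda+\bar\xi$. By (8) and Jensen's inequality, every $k\ge1$ has

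$$\mathbb E[\Delta]\ge\Lambda+\tfrac12(\Lambda/n-1).$$

For $k=\lceil(\Lambda+\bar\xi)/n\rceil$, a server is idle whenever a freeze ends. Then $G=k$, and (8) gives $\mathbb E[\Delta]\le\Lambda+\bar\xi+(k-1)/2$. The optimal value of $\mathbb E[\Delta]/\Lambda$ therefore tends to $1+1/(2n)$. Comparing the two limits gives the claim. ∎

## VI. Conclusions

Observing the system at generation instants extends the exact AoI and PAoI analysis of freezing to any number of finite-mean servers and to random priorities. For two servers, the phase-type assumption can be dropped, and $2k$ linear equations determine the distributions, with an additional limit in periodic cases. For DPH servers, the freezing parameter and the service phases contribute additively to the order of the AoI distribution, and the resulting bound is attained by mixtures of geometric distributions.

For three or more servers with non-DPH service times, Theorem 1 still involves the stationary law of a countable chain. Whether that law can be reduced to a finite linear system remains open.
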